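# Vector Equilibrium Problems. Existence under a Weaker Boundary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector equilibrium problems for the sum of a monotone and a semicontinuous set-valued mapping, both cone-convex in the second variable. Fu's existence theorem requires an inequality in all criteria at every boundary point of a compact convex set. We show that, for weak solutions, this is needed only on the closure of the set of boundary points that strictly dominate a reference point in the core. A weak solution also exists if no boundary point strictly dominates its image under some continuous polytope-valued map of nonzero fixed point index. In finite dimensions, when the core is nonempty and no solution lies on the relative boundary, this last condition is necessary and sufficient for the solvability of all problems of the class with the same boundary values.

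**Key words:** Coercivity, Fixed point index, Monotonicity, Set-valued mapping, Vector equilibrium problem

## 1. Introduction

Given a convex set $D$ and a real function $f$ on $D\times D$ vanishing on the diagonal, the equilibrium problem asks for $x\in D$ with $f(x,y)\ge 0$ for all $y\in D$. Blum and Oettli [1] proved an existence theorem for $f=g+h$, where $g$ is monotone and $h$ is upper semicontinuous in $x$.

Now let $Y$ be ordered by a cone $C$ with nonempty interior, let $G,H:D\times D\to 2^Y$, and put $F=G+H$. With the numbering of Fu [5], we consider the weak and the efficient problem:

(VEP 1) Find $x\in D$ such that $F(x,y)\cap(-\operatorname{int}C)=\emptyset$ for all $y\in D$.

(VEP 3) Find $x\in D$ such that $F(x,y)\cap(-C\setminus\{0\})=\emptyset$ for all $y\in D$.

The theorem of [1] was extended to vector mappings by Tan and Tinh [13] and to set-valued mappings by Fu [5, Theorem 1]. Fu's coercivity assumption is that some compact convex $K\subset D$ satisfies

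(vi) for each $x\in K\setminus\operatorname{core}_DK$ there is $b\in\operatorname{core}_DK$ with $F(x,b)\cap(-C)\ne\emptyset$.

Later work relaxed monotonicity, admitted moving constraints, or weakened the continuity and convexity assumptions [7–10]. The coercivity conditions of László [9, 10] still require a value in $-C$ or $-\operatorname{int}C$; see [10, Theorems 3.7, 3.9, 4.1 and 4.3]. For $C=\mathbb R^m_+$, this means that all $m$ criteria must favour the same inward move. Another established approach assumes that one fixed weighted sum of the criteria is coercive [3].

Here we show that, for (VEP 1), a single criterion is enough, and that this criterion may change arbitrarily from point to point. Under Fu's remaining hypotheses, (VEP 1) is solvable whenever some $a\in\operatorname{core}_DK$ satisfies
$$F(x,a)\not\subset\operatorname{int}C\qquad\text{for all }x\in K\setminus\operatorname{core}_DK.$$
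Theorem 1 contains both this statement and [5, Theorem 1]. It also allows $a$ to be replaced by a moving point $\rho(x)$, which need not lie in $K$, and so it covers problems of saddle type. Theorem 2 sharpens the case of a fixed $a$ when $Y$ is separable. Theorem 3 gives a converse in finite dimensions: if the core is nonempty and the relative boundary contains no solution, then no weaker condition on the boundary values of $F$ guarantees a solution in $K$.

Two classical results are prototypes. One is the degree argument with a reference point for scalar variational inequalities [4, Section 2.2]. The other is the existence of efficient points under a compact section in vector optimization [11]. In our setting domination is not transitive, and $G(\cdot,y)$ is semicontinuous only along segments ending at $y$. To make a degree argument available, we combine a quantitative form of Minty's device [12] with Browder's partition of unity argument [2].

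## 2. Preliminaries

Throughout, $X$ is a real Hausdorff topological vector space and $D\subset X$ is nonempty and convex. The space $Y\neq\{0\}$ is real, locally convex and Hausdorff, and $C\subset Y$ is a pointed closed convex cone with nonempty interior. We fix $e\in\operatorname{int}C$ and write $u\le v$ for $v-u\in C$. Note that $C\cap(-\operatorname{int}C)=\emptyset$. As in [5], condition $(\Delta)$ means that $C\setminus\{0\}\subset\operatorname{int}\widetilde C$ for some pointed closed convex cone $\widetilde C$.

Set-valued mappings have nonempty values. A *polytope* is the convex hull of a finite set, and a map into $D$ is *polytope-valued* if its range lies in a polytope contained in $D$.

**DEFINITION 1** ([5, 11]). A mapping $T$ into $2^Y$ is *$C$-l.s.c.* at $x$ if, for every $z\in T(x)$ and every neighbourhood $V$ of $z$, the set $T(x')$ meets $V+C$ for all $x'$ near $x$. A mapping $T:D\to2^Y$ is *$C$-convex* if
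$$tT(x)+(1-t)T(y)\subset T(tx+(1-t)y)+C\qquad(x,y\in D,\ 0\le t\le1).$$

Thus, if $T$ is $C$-l.s.c. at $x$, $z\in T(x)$ and $\varepsilon>0$, then $T(x')$ contains an element $\ge z-\varepsilon e$ for all $x'$ near $x$. If $T$ is $(-C)$-l.s.c. at $x$, it contains an element $\le z+\varepsilon e$.

If $T$ is $C$-convex, induction shows that for $z_j\in T(y_j)$ and $t_j\ge0$ with $\sum t_j=1$,
$$T\Big(\sum t_jy_j\Big)\ \text{ contains an element }\ \le\sum t_jz_j. \tag{1}$$

**DEFINITION 2** ([1]). For a convex set $K\subset D$, the *core* $K^\circ=\operatorname{core}_DK$ consists of those $c\in K$ for which $(c,y]$ meets $K$ for every $y\in D\setminus K$. We put $K^b=K\setminus K^\circ$.

**LEMMA 1.** *Let $K\subset D$ be convex and $c\in K^\circ$.*

(a) *For every polytope $P\subset D$ there is $s\in(0,1)$ with $c+s(P-c)\subset K$. If $c\in P$, then $c$ is interior to $K\cap P$ relative to $P$.*

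(b) *If $k\in K$ and $0\le\tau<1$, then $(1-\tau)c+\tau k\in K^\circ$.*

*Proof.* (a) Choose $s$ suitable for the finitely many vertices of $P$, and use the convexity of $K$. If $c\in P$, then $P$ coincides near $c$ with a cone with apex $c$. Hence $c+s(P-c)$ is a neighbourhood of $c$ in $P$.

(b) Let $x=(1-\tau)c+\tau k$ and $y\in D$. Choose $s\in(0,1)$ with $c'=c+s(y-c)\in K$. Then
$$x+r(y-x)=\Big[(1-r)(1-\tau)-\frac{r(1-s)}s\Big]c+(1-r)\tau k+\frac rs\,c'.$$
For small $r>0$ this is a convex combination of points of $K$. □

We use the classical fixed point index [6]. Let $P$ be a polytope or a Euclidean space, let $U$ be open in $P$, and let $f:U\to P$ be continuous with compact fixed point set. The integer $i_P(f,U)$ has the following properties.

- It is $0$ if $f$ has no fixed point, and $1$ if $f$ is constant with value in $U$.
- It is unchanged if $U$ is replaced by an open subset containing all fixed points (*excision*).
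- It is constant along any homotopy whose fixed points all lie in one compact subset of $U$.
- It equals $i_Q(f,U\cap Q)$ if $f(U)$ lies in a polytope $Q\subset P$ (*contraction*).
- It equals the Brouwer degree $\deg(I-f,U,0)$ if $P=\mathbb R^n$, $U$ is bounded, and $f$ extends continuously to $\overline U$ without fixed points on $\partial U$.

**DEFINITION 3.** Let $K\subset D$ be nonempty, compact and convex. A *reference map* is a continuous polytope-valued map $\rho:K\to D$ with no fixed point in $K^b$. Its *index* is
$$\operatorname{ind}\rho=i_P(\rho,U_P),$$
where $P$ is a polytope with $\rho(K)\subset P\subset D$, and $U_P$ is the interior of $K\cap P$ relative to $P$.

The fixed points of $\rho$ form a compact subset of $K^\circ\cap P$, and $K^\circ\cap P\subset U_P$ by Lemma 1(a). So the index is defined. By contraction and excision, it does not depend on $P$.

The same inclusion shows that if $(1-\tau)\rho+\tau\sigma$ is a reference map for every $\tau\in[0,1]$, then
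$$\operatorname{ind}\rho=\operatorname{ind}\sigma. \tag{2}$$
In particular, every continuous polytope-valued map $\rho:K\to K^\circ$ has index $1$, since by Lemma 1(b) it can be joined in this way to a constant in $K^\circ$.

**HOPF THEOREM** (see [6]). *Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $v:K\to\mathbb R^n$ be continuous, with no zero on $\partial K$ and with $\deg(v,\operatorname{int}K,0)=0$. Then $v|_{\partial K}$ has a continuous extension to $K$ without zeros.*

## 3. Existence of solutions of VEP

In this section and the next, $K\subset D$ is nonempty, compact and convex. We assume that $F=G+H$, where:

(i) $0\in G(x,x)\subset C$ and $0\in H(x,x)\subset C$ for all $x\in D$;

(ii) $G(x,y)+G(y,x)\subset-C$ for all $x,y\in D$;

(iii) for all $x,y\in D$, the mapping $t\mapsto G(x+t(y-x),y)$ on $[0,1]$ is $(-C)$-l.s.c. at $0$;

(iv) $G(x,\cdot)$ and $H(x,\cdot)$ are $C$-convex for all $x\in D$;

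(v) for all $y\in D$, the restrictions of $G(y,\cdot)$ and $H(\cdot,y)$ to any compact subset of $D$ are $C$-l.s.c. and $(-C)$-l.s.c., respectively.

These are the hypotheses (i)–(v) of [5, Theorem 1], except that (v) is required only on compact sets.

We say that $y$ *improves* $x$ if $F(x,y)\cap(-\operatorname{int}C)\neq\emptyset$. We call $x\in K$ *anchored* if $F(x,b)\cap(-C)\ne\emptyset$ for some $b\in K^\circ$. Points of $K^\circ$ are anchored, with $b=x$. Hence (vi) says that every point of $K$ is anchored.

**LEMMA 2.** *Let $x\in K$, $y\in D$, $z\in F(x,y)$ and $\varepsilon>0$. Put $x_t=x+t(y-x)$. Then there are $t\in(0,1)$ and an open neighbourhood $U$ of $x$ in $K$ such that, for every $x'\in U$, the set $F(x',x_t)$ contains an element $\le t(z+\varepsilon e)$.*

*Proof.* Write $z=u+w$ with $u\in G(x,y)$ and $w\in H(x,y)$, and put $\eta=\varepsilon/4$. By (iii), for small $t>0$ there is $u_t\in G(x_t,y)$ with $u_t\le u+\eta e$. Fix such a $t$, so small that also
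$$(u+\eta e)/(1-t)\le u+2\eta e.$$
Take any $v\in G(x_t,x)$. By (i) and (iv), $tu_t+(1-t)v\in G(x_t,x_t)+C\subset C$. Therefore
$$-v\le t(u+2\eta e).$$
By (v), for $x'\in K$ near $x$ there is $v'\in G(x_t,x')$ with $v'\ge v-t\eta e$. By (ii), every $u'\in G(x',x_t)$ then satisfies
$$u'\le-v'\le t(u+3\eta e).$$

Since $0\in H(x,x)$, (1) gives an element of $H(x,x_t)$ that is $\le tw$. By (v), for $x'\in K$ near $x$ there is $w'\in H(x',x_t)$ with $w'\le t(w+\eta e)$. The element $u'+w'$ has the required bound. □

**THEOREM 1.** *Assume* (i)–(v). *Let $\rho:K\to D$ be a reference map with $\operatorname{ind}\rho\neq0$, and put*
$$R=\{x\in K^b:\ F(x,\rho(x))\subset\operatorname{int}C\}.$$
*Suppose that*

(vi\*) *$\rho(R)\subset K^\circ$, and every point of the closure $\overline R$ is anchored.*

*This holds, in particular, if $R=\emptyset$. Then* (VEP 1) *has a solution in $K$.*

*If $C$ satisfies $(\Delta)$ with a cone $\widetilde C$, and* (vi\*) *holds with $R$ replaced by*
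$$\widetilde R=\{x\in K^b:\ F(x,\rho(x))\subset\operatorname{int}\widetilde C\},$$
*then* (VEP 3) *has a solution in $K$.*

The proof rests on a continuous choice of improving points.

**LEMMA 3.** *Let $E\subset K$ be a closed set containing no solution of* (VEP 1). *Then there are a continuous polytope-valued map $\sigma:K\to D$, a number $\delta>0$ and an open neighbourhood $W$ of $E$ in $K$ such that*
$$F(x,\sigma(x))\ \text{ contains an element }\le-\delta e\qquad(x\in W). \tag{3}$$
*Moreover, either one of the following can be arranged:*

(a) *$\sigma(E_0)\subset K$, where $E_0$ is a given closed set of anchored points of $E$;*

(b) *$\sigma(K)\subset\operatorname{int}D$, provided that $\operatorname{int}D\ne\emptyset$.*

*Proof.* For each $x\in E$ choose $y\in D$ improving $x$.

In case (a), let $x\in E_0$ and take $b\in K^\circ$ with $F(x,b)\cap(-C)\neq\emptyset$. For small $s>0$ the point $b+s(y-b)$ lies in $K$, and by (1) it improves $x$. So we may take $y\in K$. (This is the core argument of [1] and [5, Lemma 6].)

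In case (b), move $y$ slightly towards an interior point of $D$. By (1) the new point still improves $x$, so we may take $y\in\operatorname{int}D$.

Choose $z\in F(x,y)$ and $\varepsilon>0$ with $z+2\varepsilon e\le0$. Lemma 2 gives a point $y_x=x_t$, a number $\delta_x=t\varepsilon$ and an open neighbourhood $U_x$ of $x$ such that $F(x',y_x)$ contains an element $\le-\delta_xe$ for all $x'\in U_x$. In case (a) we have $y_x\in K$ for $x\in E_0$, and for $x\notin E_0$ we shrink $U_x$ so that it misses $E_0$. In case (b) we have $y_x\in\operatorname{int}D$.

Cover $E$ by finitely many of these sets $U_1,\dots,U_l$, with associated $y_j$ and $\delta_j$. Put $U_0=K\setminus E$ and choose any $y_0\in D$, interior in case (b). Let $\psi_0,\dots,\psi_l$ be a continuous partition of unity on $K$ with $\operatorname{supp}\psi_j\subset U_j$. Set
$$\sigma=\sum_{j=0}^l\psi_jy_j,\qquad W=K\setminus\operatorname{supp}\psi_0,\qquad\delta=\min\{1,\delta_1,\dots,\delta_l\}.$$
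Then (3) follows from (1), and (a) or (b) holds by construction. □

*Proof of Theorem 1.* Suppose that $K$ contains no solution of (VEP 1). Apply Lemma 3(a) with $E=K$ and $E_0=\overline R$. Since $F(x,x)\subset C$, (3) shows that $\sigma$ has no fixed point. Thus $\sigma$ is a reference map of index $0$.

Since $\operatorname{ind}\rho\ne0$, it follows from (2) that there are $x\in K^b$ and $\tau\in[0,1]$ with
$$x=(1-\tau)\rho(x)+\tau\sigma(x). \tag{4}$$
Neither $\rho$ nor $\sigma$ fixes $x$, so $0<\tau<1$.

Choose $z'\in F(x,\sigma(x))$ with $z'\le-\delta e$, and let $z\in F(x,\rho(x))$ be arbitrary. By (1) and (4),
$$(1-\tau)z+\tau z'\in F(x,x)+C\subset C.$$
Hence $z\ge-\tau z'/(1-\tau)$, and so $z\in\operatorname{int}C$. This proves that $x\in R$.

Consequently $\rho(x)\in K^\circ$ and $\sigma(x)\in K$. By (4) and Lemma 1(b), $x\in K^\circ$. This contradicts $x\in K^b$.

For the second assertion, note that $C\subset\widetilde C$. Thus (i)–(v) remain true for $\widetilde C$, and anchored points remain anchored. The first assertion gives $\bar x\in K$ such that no set $F(\bar x,y)$ meets $-\operatorname{int}\widetilde C$. Since $-\operatorname{int}\widetilde C$ contains $-C\setminus\{0\}$, the point $\bar x$ solves (VEP 3). □

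**REMARK 1.** (a) Under (vi), the core $K^\circ$ is nonempty and all points of $K$ are anchored. Any constant map into $K^\circ$ then satisfies (vi\*), for both $R$ and $\widetilde R$. So Theorem 1 contains both assertions of [5, Theorem 1]. Example 1 below shows that the extension is strict.

(b) The proof for (VEP 1) needs only that $\sigma(x)$ improves $x$, and not the uniform bound in (3). It therefore also applies to any single-valued $F$ that vanishes on the diagonal, is $C$-convex in $y$, and has all sets $\{x:F(x,y)\in-\operatorname{int}C\}$ open in $D$. In Lemma 3 one then takes $y_x=y$. For bifunctions vanishing on the diagonal, this extends [10, Theorem 3.9] in the same way.

**COROLLARY 1.** *Let $X$ be a reflexive Banach space with its weak topology, let $D$ be closed, and assume* (i)–(v). *Suppose that $a\in D$, $r>\|a\|$, and*
$$F(x,a)\not\subset\operatorname{int}C\qquad(x\in D,\ \|x\|=r).$$
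*Then* (VEP 1) *has a solution of norm at most $r$. In particular,* (VEP 1) *is solvable if $\{x\in D:F(x,a)\subset\operatorname{int}C\}$ is bounded for some $a\in D$.*

*Proof.* Take $K=\{x\in D:\|x\|\le r\}$ and $\rho\equiv a$. Points of $K$ of norm less than $r$ lie in $K^\circ$. Hence $\operatorname{ind}\rho=1$ and $R=\emptyset$. □

The next consequence uses a reference map that may point out of $K$. For example, $L$ may be twice a projection of finite rank.

**COROLLARY 2.** *Let $X$ be a reflexive Banach space and let $T_k=A_k+B_k:X\to X^*$ for $1\le k\le m$. Assume that each $A_k$ is monotone and hemicontinuous, and that each $B_k$ is weak-to-norm continuous on bounded sets. Let $L:X\to X$ be a bounded linear operator of finite rank with $I-L$ injective. Suppose that, for some $r>0$,*
$$\max_k\,\langle T_kx,\,x-Lx\rangle\ge0\qquad(\|x\|=r).$$
*Then $0\in\operatorname{co}\{T_1\bar x,\dots,T_m\bar x\}$ for some $\bar x$ with $\|\bar x\|\le r$.*

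*Proof.* Give $D=X$ the weak topology, take $C=\mathbb R^m_+$, and put
$$G(x,y)=(\langle A_kx,y-x\rangle)_k,\qquad H(x,y)=(\langle B_kx,y-x\rangle)_k.$$
Then (i)–(v) hold. Let $K$ be the closed ball of radius $r$ and let $\rho=L|_K$. The only fixed point of $\rho$ is $0$, and the index is the sign of the determinant of $I-L$ on $L(X)$, which is $\pm1$. The hypothesis gives $R=\emptyset$.

By Theorem 1 there is $\bar x\in K$ for which no $v\in X$ makes all the numbers $\langle T_k\bar x,v\rangle$ negative. Separating the subspace $\{(\langle T_k\bar x,v\rangle)_k:v\in X\}$ from $-\operatorname{int}\mathbb R^m_+$ gives the required convex combination. □

In a weak topology $\overline R$ can be much larger than $R$, and $F(\cdot,a)$ need not be semicontinuous. Nevertheless, the closure can be omitted when the reference point is fixed and $Y$ is separable.

**THEOREM 2.** *Assume* (i)–(v), *let $Y$ be separable, and let $a\in K^\circ$. If* (VEP 1) *has no solution in $K$, then there is $x\in K^b$ that is improved by no point of $K$ and satisfies $F(x,a)\subset\operatorname{int}C$.*

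*Consequently,* (VEP 1) *has a solution in $K$ if every $x\in K^b$ with $F(x,a)\subset\operatorname{int}C$ is anchored.*

*Proof.* We first choose a countable family of criteria. Let $(d_n)_{n\ge1}$ list the points of a countable dense subset of $Y$ that lie outside $\operatorname{int}C$. By separation there are $\lambda_n\in Y^*$, nonnegative on $C$, with $\lambda_n(e)=1$ and $\lambda_n(d_n)\le0$.

Let $z\notin\operatorname{int}C$ and $\varepsilon>0$. The nonempty open set $(z-\varepsilon e+\operatorname{int}C)\cap(z-\operatorname{int}C)$ misses $\operatorname{int}C$, so it contains some $d_n$. For this $n$ we have $\lambda_n(z)\le\varepsilon$. Thus
$$\inf_n\lambda_n(z)\le0\qquad(z\notin\operatorname{int}C). \tag{5}$$

Assume that $K$ contains no solution, and take $\sigma$ and $\delta$ from Lemma 3 with $E=K$. Let $P\subset D$ be a polytope containing $\sigma(K)$. By Lemma 1(a) there is $s>0$ with $(a+sP)/(1+s)\subset K$. Put $\gamma=s\delta$.

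Let $N$ be the set of points of $K$ that are improved by no point of $K$. By the argument for case (a) of Lemma 3, no point of $N$ is anchored. In particular $N\subset K^b$. Both assertions will therefore follow once we find $x\in N$ with $F(x,a)\subset\operatorname{int}C$. Suppose that there is no such point.

For $x\in N$, (5) gives $z_x\in F(x,a)$ and $n(x)\ge1$ with $\lambda_{n(x)}(z_x)\le\gamma/4$. Apply Lemma 2 twice: first with $y=a$, $z=z_x$ and $\varepsilon=\gamma/4$, and then with $y=x$ and $z=0$. We obtain $t_x\in(0,1)$, the point $a_x=x+t_x(a-x)$, and an open neighbourhood $U_x$ of $x$ in $K$ such that, for all $x'\in U_x$,
$$F(x',a_x)\ \text{ contains an element } z \text{ with }\ \lambda_{n(x)}(z)\le t_x\gamma/2, \tag{6}$$
$$F(x',x)\ \text{ contains an element }\ \le2^{-n(x)-1}t_x\gamma e. \tag{7}$$
For $x\in K\setminus N$, Lemma 2 gives $y_x\in K$ and an open neighbourhood $U_x$ of $x$ all of whose points are improved by $y_x$.

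Choose a finite subcover of $K$, with centres $x_j$, and a subordinate partition of unity $(\varphi_j)$. Let $J=\{j:x_j\in N\}$, and write $n_j,t_j,a_j,y_j$ for the data at $x_j$. For $j\in J$ put $\theta_j=1/t_j-1$, so that $a+\theta_jx_j=a_j/t_j$. Define continuous functions on $K$ by
$$\Phi_n=\sum_{j\in J,\ n_j=n}\varphi_j,\qquad\Phi=\max_n\Phi_n,\qquad M=(1+s)\Phi+\sum_{j\in J}\theta_j\varphi_j+\sum_{j\notin J}\varphi_j.$$
Only finitely many $\Phi_n$ are nonzero, and $M>0$. Set
$$u=\frac1M\Big[\Phi\,(a+s\sigma)+\sum_{j\in J}\theta_j\varphi_jx_j+\sum_{j\notin J}\varphi_jy_j\Big].$$
The map $u$ is continuous and sends $K$ into a polytope contained in $K$. By Brouwer's theorem it has a fixed point $x$.

Evaluate all functions at this $x$, and choose $n$ with $\Phi_n=\Phi$. Then
$$Mx=\sum_{j\in J,\ n_j=n}\frac{\varphi_j}{t_j}a_j+s\Phi\,\sigma(x)+\sum_{j\in J,\ n_j\ne n}\theta_j\varphi_jx_j+\sum_{j\notin J}\varphi_jy_j,$$
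and the coefficients on the right add up to $M$. Omit the terms with zero coefficient and apply (1) to $F(x,\cdot)$. For the first three groups of terms use the elements given by (6), (3) and (7), respectively. For the last group use elements $z_j\in F(x,y_j)\cap(-\operatorname{int}C)$. Since $F(x,x)\subset C$ and $\theta_jt_j\le1$, applying $\lambda_n$ yields
$$\begin{aligned}
0&\le\frac{\gamma\Phi}2-\gamma\Phi+\gamma\sum_{k\ne n}2^{-k-1}\Phi_k+\sum_{j\notin J}\varphi_j\lambda_n(z_j)\\
&\le-2^{-n-1}\gamma\Phi+\sum_{j\notin J}\varphi_j\lambda_n(z_j).
\end{aligned}$$
Each $\lambda_n(z_j)$ is negative, and either $\Phi>0$ or $\varphi_j>0$ for some $j\notin J$. So the last expression is negative, which is a contradiction. □

**REMARK 2.** We do not know whether the separability of $Y$ can be dropped from Theorem 2.

## 4. Sharpness of the boundary condition

Condition (vi) involves only the values of $F$ on $K^b\times D$, and so does the condition $R=\emptyset$. In finite dimensions the latter has a converse.

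**THEOREM 3.** *Let $X=\mathbb R^n$, assume* (i)–(v), *and let $K^\circ\ne\emptyset$. Suppose that the relative boundary $B=K\cap\overline{D\setminus K}$ contains no solution of* (VEP 1). *Then the following statements are equivalent.*

(I) *There is a reference map $\rho$ with $\operatorname{ind}\rho\ne0$ such that $F(x,\rho(x))\not\subset\operatorname{int}C$ for all $x\in K^b$.*

(II) *Whenever $G',H'$ satisfy* (i)–(v) *and $G'+H'=F$ on $K^b\times D$, problem* (VEP 1) *for $G'+H'$ has a solution in $K$.*

(III) *For every continuous $p:D\to\mathbb R^n$ vanishing on $D\setminus K$, problem* (VEP 1) *for*
$$F_p(x,y)=F(x,y)+\langle p(x),y-x\rangle e$$
*has a solution in $K$.*

*Proof.* (I) ⇒ (II) follows from Theorem 1.

(II) ⇒ (III). Adding $\langle p(x),y-x\rangle e$ to $H$ preserves (i)–(v). By continuity $p$ vanishes on $B$, and $K^b\subset B$.

(III) ⇒ (I). If $K=D$, any constant map into $K$ satisfies (I). So let $K\ne D$. Passing to the affine hull of $D$, we may assume that $\operatorname{int}D\neq\emptyset$. Then $\operatorname{int}K\ne\emptyset$ by Lemma 1(a).

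Lemma 3(b), with $E=B$, gives a continuous polytope-valued map $\rho:K\to\operatorname{int}D$ such that $\rho(x)$ improves $x$ for all $x$ in an open neighbourhood $W$ of $B$ in $K$. In particular, $\rho$ is a reference map, and $F(x,\rho(x))\not\subset\operatorname{int}C$ on $K^b$. It remains to show that $\operatorname{ind}\rho\ne0$. Suppose that $\operatorname{ind}\rho=0$.

The Euclidean boundary $\partial K$ lies in $B\cup(K\setminus\operatorname{int}D)$, so it contains no fixed point of $\rho$. By contraction and excision,
$$\deg(I-\rho,\operatorname{int}K,0)=\operatorname{ind}\rho=0.$$
Hopf's theorem gives a continuous $w:K\to\mathbb R^n\setminus\{0\}$ with $w(x)=\rho(x)-x$ on $\partial K$. The set
$$W'=\{x\in W:\ \langle w(x),\rho(x)-x\rangle>0\}$$
is open in $K$ and contains $B$. Hence, on the compact set $K'=K\setminus W'$, the function $d(x)=\operatorname{dist}(x,D\setminus K)$ is bounded below by some $d_0>0$.

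For every $x\in K'$ there is $y\in D$ with $\langle w(x),y-x\rangle>0$. Indeed, take $y=\rho(x)$ if $x\in\partial K$, and otherwise take $y=x+sw(x)$ with $s>0$ small. By Lemma 2 and the continuity of $w$, there are $y_x\in D$, numbers $M_x,c_x>0$ and an open neighbourhood $U_x$ of $x$ in $K$ such that, for all $x'\in U_x$,
$$F(x',y_x)\text{ contains an element }\le M_xe,\qquad\langle w(x'),y_x-x'\rangle\ge c_x.$$
Cover $K'$ by finitely many $U_x$, and choose $\kappa>0$ with $\kappa d_0c_x>M_x$ for each of them. Define
$$p=-\kappa\,d\,w\ \text{ on }K,\qquad p=0\ \text{ on }D\setminus K.$$
Since $w$ is bounded and $d$ vanishes on $B$, the map $p$ is continuous on $D$.

If $x'\in W'$, the term added to $F(x',\rho(x'))$ is $\le0$, so $\rho(x')$ improves $x'$ for $F_p$. If $x'\in K'$, then $x'$ lies in one of the chosen sets $U_x$. In that case $F_p(x',y_x)$ contains an element $\le(M_x-\kappa d_0c_x)e$, and this element lies in $-\operatorname{int}C$. So $F_p$ has no solution in $K$, contrary to (III). □

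In the following examples, $C$ is the nonnegative orthant and all mappings are single-valued.

**EXAMPLE 1** (condition (vi) fails for every $K$). Let
$$D=\{x\in\mathbb R^2:x_1+x_2\ge0\},\qquad G(x,y)=y-x,\qquad H=0.$$
For each $a\in D$ the set $\{x\in D:a-x\in\operatorname{int}C\}$ is bounded, so Corollary 1 applies.

Now let $K\subset D$ be any nonempty compact convex set, and let $x$ be its lexicographically least point. Then $x+t(-1,1)\in D\setminus K$ for all $t>0$, so $x\in K^b$. The only $b\in K$ with $b-x\in-C$ is $x$ itself. Thus $x$ is not anchored, and (vi) fails.

**EXAMPLE 2** (no weighted sum is coercive). For $k=1,2,3$, let $S_k$ be the symmetric $2\times2$ matrix with
$$\langle S_kx,x\rangle=|x|^2\cos(2\vartheta-2\pi k/3),$$
where $\vartheta$ is the polar angle of $x$. Let $q_k:\mathbb R^2\to\mathbb R^2$ be continuous with $q_k(x)=o(|x|)$ at infinity. Put
$$T_kx=S_kx-x/4+q_k(x),\qquad G=0,\qquad H(x,y)=(\langle T_kx,y-x\rangle)_k.$$
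One of the three cosines is always at least $1/2$. Hence, for every $a$,
$$\max_k\,\langle T_kx,x-a\rangle\ge|x|^2/4-o(|x|^2).$$
By Corollary 1, (VEP 1) is solvable on every nonempty closed convex $D\subset\mathbb R^2$.

On the other hand, take any weights $\xi_k\ge0$ with sum $1$. The matrix $\sum\xi_kS_k-I/4$ has trace $-1/2$, so it has a negative eigenvalue. Along a corresponding eigenvector, $\sum\xi_k\langle T_kx,x-a\rangle\to-\infty$ for every $a$.

**EXAMPLE 3** (continuity of $\rho$ is needed). Let $D=\mathbb R^2$, $G(x,y)=y-x$ and $H=0$, so that (VEP 1) has no solution. Let $K$ be the unit disc. Put $\rho(x)=(-3/4,0)$ if $x_1\ge x_2$, and $\rho(x)=(0,-3/4)$ otherwise. Then $\rho(K)\subset K^\circ$.

On the unit circle we have $\max(x_1,x_2)\ge-1/\sqrt2>-3/4$, and so $F(x,\rho(x))\notin\operatorname{int}C$. Therefore one cannot simply replace $-C$ by $Y\setminus\operatorname{int}C$ in (vi).

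**EXAMPLE 4** (the inclusion $\rho(R)\subset K^\circ$ is needed). Let $D=Y=\mathbb R$, $G(x,y)=x-y$, $H=0$, $K=[-1,1]$ and $\rho(x)=2x$. Then $\operatorname{ind}\rho=-1$ and $R=\{-1\}$. The point $-1$ is anchored, with $b=0$. Yet (VEP 1) has no solution.

**EXAMPLE 5** (for (VEP 3), $\operatorname{int}\widetilde C$ cannot be replaced by $C$ in the definition of $\widetilde R$). Let $D=X=\ell^2$ with the weak topology, and put $Ax=(x_n/n)_n$ and $h=(1/n)_n$. Take $H=0$ and
$$G(x,y)=\big(\langle Ax,y-x\rangle,\ -\langle h,y-x\rangle\big).$$
Conditions (i)–(v) and $(\Delta)$ hold. With $K$ the unit ball and $\rho\equiv0$, we have $F(x,\rho(x))\notin C$ for every $x\in K^b$.

If $x\ne0$, then $Ax$ and $h$ are linearly independent, so some $y$ improves $x$. At the origin, $F(0,h)=(0,-\|h\|^2)$. Hence (VEP 3) has no solution.
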